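# Optimal Estimation of Local Triadic Coefficients with Queries and in Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local clustering coefficient and the local closure coefficient measure how often paths of length two around a node close into triangles. Sarpe and Gionis posed the problem of estimating their averages over the buckets $V_1,\dots,V_k$ of a partition of the $n$ nodes. Their algorithm reads the whole graph. They considered relative error impractical and left streaming open.

We determine the complexity of this problem for the closure coefficient, *for every partition*, up to logarithmic factors. Let $\Lambda=n(\sum_j 1/|V_j|)^{1/2}$. For a small fixed additive error, the optimal running time is $\tilde\Theta(\Lambda)$. The optimal memory is $\tilde\Theta(\max\{n,\Lambda\})$ with one pass over the edges, and $\tilde\Theta(\min\{n,\Lambda\})$ with any constant number of passes that is at least five.

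The time bound extends, with a matching lower bound, to non-uniform and relative errors. In particular, a graph-wide average $\Phi\ge1/n$ can be approximated within a factor $1\pm\varepsilon$ in time $\tilde O(\varepsilon^{-2}\sqrt{n/\Phi})$. For the graph-wide clustering coefficient, we show that the optimal one-pass memory on $m$ edges is $\tilde\Theta(\sqrt m+R)$, where $R$ is the range of an estimator of Sarpe and Gionis.

## 1 Introduction

Two standard statistics describe the triangles around a node $v$. The *local clustering coefficient* [23] is the fraction of length-two paths with midpoint $v$ that are closed. The *local closure coefficient* [24] is the same fraction for paths that start at $v$. Averaging them over groups of nodes, such as communities, allows the groups to be compared.

Sarpe and Gionis [19] formalized the task of estimating these averages for all buckets of a partition, and designed the edge-sampling algorithm Triad. For clustering, wedge sampling [20, 21] solves the task with $O(1)$ work per sample. Closure is different, because its denominator is essentially the total degree of the neighbors of $v$. One hub among many neighbors can dominate that sum. Triad computes all denominators in a preliminary scan of the graph. The wedge-sampling baseline of [19] scans a whole neighborhood for each sample.

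This leaves three questions. How much of the graph must be read, and how does the answer depend on the partition? What does it cost to estimate a small average to relative error? How much memory is needed when the edges arrive as a stream?

Our contributions are the following.

- We give an adaptive sublinear-time algorithm for average closure coefficients, with a separate additive or relative error for each bucket (Theorem 1). Its cost grows with the inverse *square root* of the unknown averages. It first finds a triangle cheaply, and only then pays for the denominator.
- We prove that this algorithm is optimal for every partition, including its dependence on the error parameters, under a mild condition on the accuracy (Theorem 4).
- We determine the one-pass and multi-pass memory for every partition (Theorems 2 and 5). For example, $\tilde\Theta(n^{3/2})$ bits are necessary and sufficient to estimate all $n$ local closure coefficients in one pass, even with edge deletions.
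- We give a one-pass algorithm for average clustering coefficients. For one bucket it is optimal in terms of $m$ and Triad's range parameter (Theorems 3 and 6).

The relative difficulty of the two coefficients turns out to depend on the model. For the graph-wide average, clustering needs $O(1)$ queries and closure needs about $\sqrt n$. In one pass, closure needs about $n$ bits and clustering needs about $n^2$.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges. A node $v$ has neighborhood $N_v$ and degree $d_v$, and lies in $T_v$ triangles. A *leaf* is a node of degree one.

A *wedge* is a path of length two. It is *closed* if its endpoints are adjacent. It is *centered* at its midpoint and *headed* at each endpoint. The number of wedges headed at $v$ is $W_v=\sum_{u\in N_v}(d_u-1)$.

**Definition 1.** The local clustering and closure coefficients of $v$ are
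$$\alpha_v=\frac{2T_v}{d_v(d_v-1)},\qquad \phi_v=\frac{2T_v}{W_v},$$
with $0/0=0$. For $U\subseteq V$, let $Y(U)=\sum_{v\in U}\phi_v$. For a partition $V_1,\dots,V_k$ of $V$, let $Y_j=Y(V_j)$ and $\Phi_j=Y_j/|V_j|$.

To draw a uniform wedge headed at $v$, pick $u\in N_v$ with probability $(d_u-1)/W_v$, and then a uniform $w\in N_u\setminus\{v\}$. This wedge is closed with probability $\phi_v$.

**Problem 1.** Given $G$, a partition, accuracies $\varepsilon_j\in(0,1)$ and thresholds $\tau_j\in[1/|V_j|,1]$, output $f_1,\dots,f_k$ such that, with probability at least $2/3$,
$$|f_j-\Phi_j|\le\varepsilon_j\max\{\Phi_j,\tau_j\}\quad\text{for all }j.$$

The choice $\tau_j=1$ is the additive guarantee of [19]. The choice $\tau_j=1/|V_j|$ gives relative error whenever $Y_j\ge1$. The *additive problem* is the case $\tau_j=1$ and $\varepsilon_j=\varepsilon$ for all $j$. Our bounds use
$$S_j=\tau_j|V_j|,\qquad Q=n\Big(\sum_j\frac1{\varepsilon_j^4S_j}\Big)^{1/2},\qquad \Lambda=n\Big(\sum_j\frac1{|V_j|}\Big)^{1/2}.$$
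By Cauchy–Schwarz, $Q\ge\Lambda\ge k\sqrt n$.

**Models.** The node set and the partition are known and freely accessible. A *query algorithm* may ask for a degree, for the $i$-th neighbor of a node, or whether two nodes are adjacent. Queries, arithmetic and random draws have unit cost. A *streaming algorithm* reads the edges in adversarial order, and a *dynamic* stream may also delete edges. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

We use one elementary fact repeatedly. With $z_v=\sum_{u\in N_v}1/d_u$, each non-isolated $u$ contributes a total of one, so
$$\sum_v z_v\le n.\tag{1}$$

## 3 Methods

Section 3.1 introduces the estimator, and Section 3.2 turns it into an adaptive algorithm. Sections 3.3 and 3.4 treat streams. Proofs are in Appendix A, and standard tools are stated in Appendix B.

### 3.1 New estimates for closure coefficients

Let $\lambda_v$ be the fraction of neighbors of $v$ that are leaves. The expensive operation is the following estimate of the inverse denominator.

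**Lemma 1.** For a node with $W_v>0$, one can generate $X\ge0$ with $\mathbb E X=(1-\lambda_v)/W_v$ and $\mathbb EX^2\le2(\mathbb EX)^2$ in expected time $O(c_v)$, where $c_v=\min\{d_v,\;nd_v/W_v\}$.

Algorithm 1 builds a random vector $Z\in\mathbb R^V$, initially zero, with at most two nonzero entries. Its leaf part accounts for $\lambda_v\phi_v$, and its main part for $(1-\lambda_v)\phi_v$. All draws are independent. A part stops if it has to draw from an empty set.

**Algorithm 1 (one trial).**

*Leaf part.* Draw a uniform node $v$ and a uniform neighbor of $v$. If the neighbor is a leaf, read all degrees in $N_v$ and draw a uniform wedge headed at $v$. If it is closed, add $n$ to $Z_v$.

*Main part.*

1. Draw a uniform node $x$ and a uniform $v\in N_x$.
2. Draw two uniform neighbors of $v$, and let $\theta$ be the larger of their degrees. Stop if $d_x>\theta$. Otherwise continue with probability $d_x/\theta$.
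3. Draw a uniform wedge centered at $v$. Stop if it is not closed.
4. Draw fresh wedges centered at $v$ until two closed ones have appeared, and let $L$ be the number of draws. Continue with probability $p=\min\{1,\theta L/d_v\}$.
5. Draw uniform neighbors of $v$ until one has degree at most $\theta$, and let $J$ be the number of draws.
6. Generate $X$ by Lemma 1, and add $n\theta(d_v-1)JX/p$ to $Z_v$.

Steps 1 and 2 favor nodes whose degree exceeds that of their neighbors, since $\phi_v$ can be much larger than $\alpha_v$ at such nodes. Step 3 discards most nodes with few triangles. Step 4 prevents any node from reaching Step 6 too often. If only the entries in a set $U$ are wanted, we skip Step 6 for $v\notin U$.

**Lemma 2.** For every $U\subseteq V$, the sum $Z(U)=\sum_{v\in U}Z_v$ satisfies
$$\mathbb E\,Z(U)=Y(U),\qquad \mathbb E\,Z(U)^2\le82\,n\,Y(U).$$
The entries in $U$ are generated in expected time
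$$O\Big(1+\frac1n\sum_{v\in U}\min\{d_v,\sqrt{n z_v\phi_v}\}\Big).$$

The factor $\sqrt{\phi_v}$ is what makes relative error cheap. Smaller averages require more trials, but each trial then costs less.

### 3.2 The adaptive algorithm

**Algorithm 2.** Start with the guess $g_j=|V_j|$ for each bucket. Repeat the following round until every bucket is finished.

1. For each unfinished bucket, set $t_j=\lceil 6000\,n/(\varepsilon_j^2g_j)\rceil$.
2. Run $\max_jt_j$ trials. In trial $i$, generate the entries of the unfinished buckets with $t_j\ge i$. For each unfinished $j$, average $Z(V_j)$ over the first $t_j$ trials.
3. Perform Step 2 independently $\Theta(\log n)$ times. Let $\hat Y_j$ be the median of the averages for bucket $j$.
4. If $\hat Y_j\ge g_j$ or $g_j\le S_j$, output $f_j=\hat Y_j/|V_j|$ and finish bucket $j$. Otherwise halve $g_j$.

**Theorem 1.** Algorithm 2 solves Problem 1 in expected time $O(Q\log^2n)$. The bound also holds with each $S_j$ replaced by $Y_j^*=\max\{S_j,Y_j\}$. In addition, the expected time is $\tilde O\big((n+m)\max_j 1/(\varepsilon_j^2Y_j^*)\big)$.

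For $k=1$ and $\tau_1=1/n$, this gives the bound $\tilde O(\varepsilon^{-2}\sqrt{n/\Phi})$ of the abstract. No prior estimate of $\Phi$ is needed.

### 3.3 Closure coefficients in streams

**Theorem 2.** On dynamic streams, the additive problem can be solved

- (a) in one pass with $\tilde O(\varepsilon^{-3}(n+\Lambda))$ bits;
- (b) in five passes with $\tilde O(\varepsilon^{-3}\min\{n,\Lambda\})$ bits.

In one pass, a neighbor of a sampled node $v$ may become a hub long after its edge to $v$ has gone by. We therefore let every node keep a short sketch of its *sampled* neighbors. At the end, these sketches reveal all low-degree neighbors of $v$. We subtract those neighbors from the sketches of $v$. The remaining neighbors all have high degree, so rejection sampling among them is efficient. A shared random order of the nodes then lets us test the closing edge.

### 3.4 Clustering coefficients in one pass

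For an edge $e$, let $N_e$ be the set of common neighbors of its endpoints, and let
$$F_j(e)=\frac m{|V_j|}\sum_{v\in V_j\cap N_e}\binom{d_v}2^{-1}.$$
This is Triad's clustering estimator with its parameter $q$ set to zero. We call $\max_{j,e}F_j(e)$ the *range* of the instance.

**Theorem 3.** Given $m$ and an upper bound $R$ on the range, all $k$ average clustering coefficients can be estimated within $\pm\varepsilon$, with probability at least $2/3$, in one pass over a dynamic stream. The memory is $\tilde O\big((R+k)/\varepsilon^2+\sqrt{mk}/\varepsilon\big)$ bits.

## 4 Lower bounds

Throughout this section, $\varepsilon_0>0$ is a small absolute constant and $n$ is sufficiently large.

### 4.1 Results

**Theorem 4.** Fix $\beta>0$. Consider any partition and any parameters with $\varepsilon_j\le\varepsilon_0$ and $\varepsilon_j^2S_j\ge\beta$ for all $j$. Every algorithm for Problem 1 makes $\Omega_\beta(Q/\log n)$ expected queries on some $n$-node graph. This holds even if it can also sample uniform edges.

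Since $S_j\ge1$, the condition involving $\beta$ is automatic for constant accuracies.

**Theorem 5.** For every partition and every $\varepsilon\le\varepsilon_0$, the additive problem on insertion-only streams requires

- (a) $\Omega(n+\Lambda/\sqrt{\log n})$ bits in one pass;
- (b) $\Omega(\min\{n,\Lambda/\sqrt{\log n}\}/P)$ bits in $P$ passes.

**Theorem 6.** Let $k=1$ and $1\le R\le m$. Estimating the average clustering coefficient within $\pm\varepsilon_0$ in one insertion-only pass requires $\Omega(R+\sqrt m)$ bits on graphs with $O(m)$ edges and range $O(R)$.

### 4.2 The hard instances

Theorems 4 and 5 share one construction. Set $M=\lfloor n/100\rfloor$ and $q=\lceil\sqrt M\rceil$.

**Active nodes.** Take a class of $\kappa_0$ buckets with $S_j\in[a_0,2a_0)$, where $a_0$ is a power of two.

- If $\kappa_0\ge200$, *use* its $\kappa=\lfloor\kappa_0/200\rfloor$ smallest buckets and set $a=a_0$. These buckets contain at most $n/200$ nodes in total. Place all auxiliary nodes outside them.
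- Otherwise, use one bucket, and set $\kappa=1$ and $a=\min\{a_0,M\}$. Place auxiliary nodes anywhere.

Choose a set $A_j$ of $a$ *active* nodes in each used bucket. In both cases $\kappa=\Theta(\kappa_0)$, $a=\Theta(a_0)$ and $N:=\kappa a\le M$.

**The core.** Split the active nodes into $\lceil N/q\rceil$ groups of size at most $q$. Give each group its own copy of $K_{q,q}$, whose nodes are its *partners*. Join every node of the group to all $2q$ partners.

A graph containing this core is *admissible* if partners have no other edges, and deleting the partners leaves a bipartite graph with all active nodes on one side. The *load* $\ell_v$ of an active node $v$ is the sum of $d_u-1$ over its non-partner neighbors $u$.

**Lemma 3.** In an admissible graph:

- (i) Only active nodes and partners have nonzero closure coefficients. The coefficients of the partners depend only on the degrees of the active nodes, and sum to at most $4N$.
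- (ii) For active $v$, the value $\phi_v$ depends only on $\ell_v$. If $\ell_v\le M$, raising the load by at least $M$ lowers $\phi_v$ by at least $1/60$.

By (i), $Y_j\le5a$ in every used bucket. A solution to Problem 1 therefore determines $Y_j$ within $C_1\varepsilon_ja$, for an absolute constant $C_1$.

**Ports.** Given an integer $\chi\le M$, we color the active nodes with at most $\chi$ colors, each used at most $\chi$ times. Let $r=\lfloor M/\chi\rfloor$, and create a *port* $(i,c)$ for each $i\in[r]$ and each color $c$. The $i$-th port of an active node of color $c$ is $(i,c)$.

Create also $M$ *ballast* nodes. To *boost* a node is to join it to all of them. If active nodes are joined only to their own ports and no port is boosted, then every load is at most $r(\chi-1)\le M$.

All our constructions use at most $10M$ nodes. The remaining nodes are isolated.

## 5 Related work

The table compares the bounds for fixed additive error, omitting logarithmic factors. The closure rows are tight, by Theorems 1, 2, 4 and 5.

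| Coefficient and partition | Time | One pass | Five passes |
|---|---|---|---|
| Closure, one bucket | $\sqrt n$ | $n$ | $\sqrt n$ |
| Closure, $k$ equal buckets | $k\sqrt n$ | $n+k\sqrt n$ | $\min\{n,k\sqrt n\}$ |
| Closure, $k$ singletons and the rest | $n\sqrt k$ | $n\sqrt k$ | $n$ |
| Clustering, one bucket | $1$ | $n^2$ | $1$ |

The last row follows from wedge sampling [20] and from the standard reduction that attaches many degree-two nodes to one pair of a bipartite graph [2, 5].

**Clustering and closure algorithms.** The closest work is [19]. Triad takes time at least linear in $m$. The closure baseline in [19] takes $O(k\varepsilon^{-2}\log 2k)$ samples, each of which may cost $\Theta(n)$. With an optimal stopping rule [6], that baseline reaches relative error after $O(1/(\varepsilon^2\Phi))$ samples. This gives time $O(n/(\varepsilon^2\Phi))$ for one bucket, whereas Theorem 1 has $\sqrt{n/\Phi}$ in place of $n/\Phi$. We know of no earlier query or space lower bounds specific to closure coefficients.

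**Sublinear algorithms.** Goldreich and Ron [11] estimate the average degree, and Eden et al. [7] estimate the number of triangles. Both use geometric search over the unknown answer, as Algorithm 2 does. Reaching high-degree nodes through low-degree neighbors, with rejection to correct the probabilities, appears in the edge sampler of Eden and Rosenbaum [8]. Hiding bits in degree-preserving edge switches is a known lower-bound technique [7, 9].

**Streaming algorithms.** Becchetti et al. [3] use min-wise hashing to estimate local triangle counts in several passes, and our closing-edge test uses the same idea. Subtracting recovered edges from a linear sketch goes back to Ahn, Guha and McGregor [1].

Kutzkov and Pagh [17] study local clustering coefficients in streams. Boldrin and Seshadhri [4] give a one-pass algorithm for clustering coefficients binned by degree. Their bins are not known before the stream, so Theorem 3 does not cover that setting. The collision estimator in Theorem 3 is related to the birthday-paradox algorithm for transitivity [13]. Theorem 6 adapts reductions for triangle counting [5, 15], whose one-pass complexity was settled in [12].

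## 6 Conclusion

For fixed additive error, the single parameter $\Lambda$ determines the time, the one-pass memory and the multi-pass memory needed to estimate average closure coefficients. For relative error, the time bound has the same form, with each bucket size replaced by the sum of the bucket's coefficients.

Our lower bounds for closure are worst-case over $n$-node graphs, and the hard instances are dense. The optimal dependence on $m$ remains open. So do the query complexity when $\varepsilon_j^2S_j\to0$ and the optimal dependence on $\varepsilon$ in streams. We have not evaluated the algorithms experimentally.

## References

[1] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.

[2] Z. Bar-Yossef, R. Kumar, D. Sivakumar. Reductions in streaming algorithms, with an application to counting triangles in graphs. SODA 2002.

[3] L. Becchetti, P. Boldi, C. Castillo, A. Gionis. Efficient algorithms for large-scale local triangle counting. ACM TKDD, 2010.

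[4] C. Boldrin, C. Seshadhri. Single-pass estimation of the clustering coefficient distribution in graph streams. arXiv:2609.23489, 2026.

[5] V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? ICALP 2013.

[6] P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. SIAM J. Comput., 2000.

[7] T. Eden, A. Levi, D. Ron, C. Seshadhri. Approximately counting triangles in sublinear time. SIAM J. Comput., 2017.

[8] T. Eden, W. Rosenbaum. On sampling edges almost uniformly. SOSA 2018.

[9] T. Eden, W. Rosenbaum. Lower bounds for approximating graph parameters via communication complexity. APPROX/RANDOM 2018.

[10] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[11] O. Goldreich, D. Ron. Approximating average parameters of graphs. Random Struct. Algorithms, 2008.

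[12] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. APPROX/RANDOM 2021.

[13] M. Jha, C. Seshadhri, A. Pinar. A space efficient streaming algorithm for triangle counting using the birthday paradox. KDD 2013.

[14] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.

[15] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. SODA 2017.

[16] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.

[17] K. Kutzkov, R. Pagh. On the streaming complexity of computing local clustering coefficients. WSDM 2013.

[18] A. Razborov. On the distributional complexity of disjointness. Theor. Comput. Sci., 1992.

[19] I. Sarpe, A. Gionis. Efficient and adaptive estimation of local triadic coefficients. PVLDB 18(8), 2025.

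[20] T. Schank, D. Wagner. Approximating clustering coefficient and transitivity. J. Graph Algorithms Appl., 2005.

[21] C. Seshadhri, A. Pinar, T. G. Kolda. Wedge sampling for computing clustering coefficients and triangle counts on large graphs. Stat. Anal. Data Min., 2014.

[22] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.

[23] D. Watts, S. Strogatz. Collective dynamics of 'small-world' networks. Nature, 1998.

[24] H. Yin, A. Benson, J. Leskovec. The local closure coefficient: a new perspective on network clustering. WSDM 2019.

## Appendix A. Missing proofs

### Proof of Lemma 1

Draw uniform neighbors $u$ of $v$, and accept each with probability $(d_u-1)/n$. The expected number of draws up to the first acceptance is $nd_v/W_v$. Let $K$ count the non-leaf draws among them. Then $K$ is geometric with mean $(1-\lambda_v)nd_v/W_v$, so $X=K/(nd_v)$ has the stated moments.

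If there is no acceptance in the first $d_v$ draws, read all degrees in $N_v$. Then replace $X$ by its conditional expectation, which can now be computed. This preserves the mean and does not increase the second moment. The expected time becomes $O(c_v)$. ∎

### Proof of Lemma 2

The leaf part adds $n$ to $Z_v$ with probability $\lambda_v\phi_v/n$. Its contribution has mean $\lambda_v\phi_v$ and second moment at most $n\phi_v$. Its expected time is $O(1+\frac1n\sum_v\lambda_vd_v)=O(1)$, because $\sum_v\lambda_vd_v$ is the number of leaves.

In the main part, a node with $T_v=0$ never passes Step 3. Fix $v$ with $T_v>0$ and drop its subscript. Regard its value $\theta$ as drawn in advance, and let $\rho=\rho(\theta)$ be the fraction of its neighbors with degree at most $\theta$. Given $\theta$, the trial passes Step 2 at $v$ with probability
$$\sum_{x\in N_v:\ d_x\le\theta}\frac1n\cdot\frac1{d_x}\cdot\frac{d_x}\theta=\frac{\rho d}{n\theta}.\tag2$$

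*Auxiliary bounds.* Since $\theta$ is the larger of two sampled degrees,
$$\mathbb E\theta\le 2(W+d)/d,\qquad \mathbb E[d/\theta]\le z,\qquad \Pr[\rho\le t]\le t^2.$$
The last inequality gives $\mathbb E[1/\rho]\le2$. As $1/\rho$ is nonincreasing in $\theta$, Chebyshev's association inequality gives $\mathbb E[\theta/\rho]\le4(W+d)/d$.

The variable $L$ is independent of $\theta$, and $\Pr[L=\ell]=(\ell-1)\alpha^2(1-\alpha)^{\ell-2}$. Hence $\mathbb EL=2/\alpha$ and $\mathbb E[1/L]\le\mathbb E[1/(L-1)]=\alpha$. Given $\theta$, the variable $J$ has mean $1/\rho$ and second moment at most $2/\rho^2$.

*Mean.* By (2), the contribution to $Z_v$ has mean
$$\mathbb E\Big[\frac{\rho d}{n\theta}\,\alpha p\cdot\frac{n\theta(d-1)}p\cdot\frac1\rho\cdot\frac{1-\lambda}W\Big]=(1-\lambda)\phi.$$
Adding the leaf part gives $\mathbb EZ_v=\phi$.

*Second moment.* The same computation bounds the second moment by
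$$4n\phi\cdot\frac{(1-\lambda)(d-1)}W\cdot\mathbb E\Big[\frac\theta{\rho p}\Big].$$
Since $\theta/p\le\theta+d/L$, the expectation is at most $4(W+d)/d+2d\alpha$.

Every non-leaf neighbor contributes at least one to $W$. So $(1-\lambda)d\le W$, and therefore $(1-\lambda)(W+d)\le2W$. Also $\alpha d(d-1)/W=\phi\le1$. The second moment is thus at most $4n\phi(8+2)=40n\phi$.

Each part changes at most one entry of $Z$. Hence $\mathbb EZ(U)^2\le2(1+40)\,nY(U)$.

*Time.* Steps 1–3 take constant time. Given that Step 3 is run at $v$, Step 4 is reached with probability $\alpha$ and has expected length $2/\alpha$. By (2) and (1), Step 5 makes at most $\frac1n\sum_v\mathbb E[d_v/\theta]\le1$ draws in expectation.

Step 6 is reached at $v$ with probability
$$\frac1n\,\mathbb E\Big[\frac{\rho d}\theta\,\alpha p\Big]\le\frac1n\min\{\alpha z,\ \alpha\,\mathbb EL\}=\frac1n\min\{\alpha z,2\},$$
and then costs $O(c_v)$. Clearly $\min\{\alpha z,2\}\,c_v\le2d$. Bounding each minimum by a geometric mean, and using $\alpha d^2/W\le2\phi$, we also get
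$$\min\{\alpha z,2\}\,c_v\le\sqrt{2\alpha z}\cdot d\sqrt{n/W}\le2\sqrt{nz\phi}.\qquad∎$$

### Proof of Theorem 1

By Lemma 2 and Chebyshev's inequality, each average is within $\frac{\varepsilon_j}4\sqrt{Y_jg_j}$ of $Y_j$ with probability at least $3/4$. There are $O(\log n)$ rounds. So, with probability at least $1-1/n$, every median in every round satisfies
$$|\hat Y_j-Y_j|\le\tfrac{\varepsilon_j}4\max\{Y_j,g_j\}.\tag3$$

*Correctness.* Assume (3). If bucket $j$ stops with $\hat Y_j\ge g_j$, then $Y_j\ge3g_j/4$, and the error is at most $\varepsilon_jY_j/3$. If it stops with $g_j\le S_j$, the error is at most $\varepsilon_jY_j^*/4$.

*Time.* Under (3), any guess $g_j\le3Y_j/4$ causes the bucket to stop. So every guess used satisfies $g_j\ge\frac38Y_j^*$, and $t_j=O(n/(\varepsilon_j^2Y_j^*))$. By Lemma 2, Cauchy–Schwarz and (1), one execution of Step 2 has expected cost of order
$$k+\max_jt_j+\sum_j\frac{t_j}{\sqrt n}\sum_{v\in V_j}\sqrt{z_v\phi_v}\ \le\ k+\max_jt_j+\Big(\sum_jt_j^2Y_j\Big)^{1/2}.$$
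Since $1\le Y_j^*\le|V_j|$, each term is $O\big(n(\sum_j1/(\varepsilon_j^4Y_j^*))^{1/2}\big)$, which is $O(Q)$.

Using the bound $d_v$ in Lemma 2 instead gives $O(k+(1+m/n)\max_jt_j)$. This yields the last claim, because $k\le n\max_j1/|V_j|$.

If (3) failed in an earlier round, we still have $g_j\ge1/2\ge Y_j^*/(2n)$. The cost bounds then grow by a factor $O(n)$, but this event has probability at most $1/n$. Step 2 is executed $O(\log^2n)$ times in total. ∎

### Proof of Theorem 2

If $\varepsilon<1/n$, store the graph. Otherwise it suffices to design a *round* that picks a uniform node $v$ in each bucket and outputs a bit whose mean is within $\varepsilon/2+O(n^{-2})$ of $\phi_v$. We run $O(\varepsilon^{-2}\log n)$ independent rounds in parallel and apply Hoeffding's inequality. Failures of the sketches of Appendix B are absorbed in the $O(n^{-2})$ term.

**(a)** Treat separately the $O(\log n)$ classes of buckets with sizes in $[b,2b)$, for $b$ a power of two. Suppose a class has $\kappa$ buckets. Let $U$ be its $\kappa$ sampled nodes, and set $D=\lceil\sqrt{\kappa b}\rceil$ and $K=\lceil4n/(\varepsilon D)\rceil$. Store a uniformly random order $\pi$ of $V$, and maintain:

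- for every node $u$: its degree, a 2-prefix sketch of $N_u$, and a recovery sketch of $N_u\cap U$ with capacity $O(D/b+\log n)$;
- for every $v\in U$: a $K$-prefix sketch of $N_v$, and $O((n/D)\log n)$ independent samplers of $N_v$.

The memory is $\tilde O(n+nD/b+\kappa n/(\varepsilon D))=\tilde O(n+\Lambda/\varepsilon)$, because $n\sqrt{\kappa/b}=O(\Lambda)$.

*Light neighbors.* After the stream, call $u$ *light* if $d_u\le D$, and *heavy* otherwise. For light $u$, the size $|N_u\cap U|$ is a sum of independent indicators with mean at most $D/b$. By a Chernoff bound, with high probability we recover all these sets. So we know all light neighbors of every $v\in U$.

Subtract them from the sketches of $v$. We obtain sketches of the set $H$ of heavy neighbors of $v$, and we know $h=|H|$. Let $W^-$ be the sum of $d_u-1$ over the light neighbors. If $W^-=h=0$, output 0.

*The middle node.* Repeat the following attempt. With probability $W^-/(W^-+nh)$, return a light neighbor $u$ chosen proportionally to $d_u-1$. Otherwise draw a uniform $u\in H$ with a fresh sampler, and return it with probability $(d_u-1)/n$.

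An attempt returns each $u\in N_v$ with probability $(d_u-1)/(W^-+nh)$. It succeeds with probability at least $D/n$. So the samplers suffice with high probability, and $u$ has distribution $(d_u-1)/W_v$. The choice does not use $\pi$.

*The closing edge.* Let $w$ be the first element of $N_u\setminus\{v\}$ under $\pi$. Then $(v,u,w)$ is a uniform wedge headed at $v$. Output 1 if $w$ is a light neighbor of $v$ or one of the first $K$ elements of $H$, and 0 otherwise.

This test is wrong only if at least $K$ elements of $H$ precede $w$. Given $u$, a fixed node precedes $w$ with probability at most $1/d_u$. Since $W_v\ge hD$, the expected number of elements of $H$ preceding $w$ is at most
$$\sum_{u\in N_v}\frac{d_u-1}{W_v}\cdot\frac h{d_u}\le\frac{d_vh}{W_v}\le\frac nD.$$
By Markov's inequality, the test is wrong with probability at most $\varepsilon/4$.

**(b)** If $n\le\Lambda$, compute all degrees in pass 1. In pass 2, choose $u$ by sampling uniformly from $\{(u,i):u\in N_v,\ 1\le i<d_u\}$. Draw $w$ in pass 3, and test the edge $vw$ in pass 4. A round uses $\tilde O(n)$ bits.

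If $\Lambda<n$, proceed as follows for each non-isolated sampled node $v$.

1. Find $d_v$ and a uniform neighbor $u_0$.
2. Find $d_{u_0}$, and set $K=\lceil4n/(\varepsilon d_{u_0})\rceil$.
3. If $d_v\le K$, recover $N_v$. Otherwise draw $K$ uniform neighbors.
4. For each neighbor $u$ obtained, find $d_u$ and a uniform $w\in N_u\setminus\{v\}$. If $N_v$ was recovered, choose $u$ proportionally to $d_u-1$. Otherwise accept each draw with probability $(d_u-1)/n$, and take the first accepted one.
5. Test the closing edge. Output 0 if no $u$ was chosen.

If $W_v=0$, the output is correctly 0, so assume $W_v>0$. If $d_{u_0}=1$, then $K\ge n$ and the choice cannot fail. Otherwise it fails with probability at most
$$\Big(1-\frac{W_v}{nd_v}\Big)^K\le\frac{nd_v}{KW_v}\le\frac{\varepsilon d_v(d_{u_0}-1)}{2W_v}.$$
The right side has mean $\varepsilon/2$ over $u_0$. When the choice succeeds, the wedge is uniform.

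For the memory, $\mathbb E\min\{d_v,K\}\le\sqrt{d_v\,\mathbb EK}\le\sqrt{5nz_v/\varepsilon}$. By Cauchy–Schwarz and (1),
$$\sum_j\frac1{|V_j|}\sum_{v\in V_j}\sqrt{nz_v}\le\Lambda.$$
So a round uses $\tilde O(\Lambda/\sqrt\varepsilon)$ bits in expectation. Abort if the total over all rounds exceeds ten times its expected bound. This adds at most $1/10$ to the failure probability. ∎

### Proof of Theorem 3

Sample $s$ independent uniform edges. Independently, repeat the following $s'$ times for each bucket. Pick a uniform $v\in V_j$ before the stream, and use samplers to obtain a uniform pair $B$ of distinct neighbors of $v$. Set $B=\emptyset$ if $d_v<2$.

For bucket $j$, output the mean of $h(e,B)=m\cdot\mathbf 1[e=B]$ over all $ss'$ combinations. We have
$$\mathbb E[h\mid B]=\mathbf 1[B\in E],\qquad \mathbb E[h\mid e]=F_j(e)\le R,\qquad \mathbb Eh^2\le m.$$
So the estimate is unbiased, and its variance is at most $R/s+1/s'+m/(ss')$.

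Take $s=\Theta(R/\varepsilon^2+\sqrt{mk}/\varepsilon)$ and $s'=\Theta(1/\varepsilon^2+\sqrt{m/k}/\varepsilon)$. Apply Chebyshev's inequality, and take medians over $O(\log n)$ copies. The memory is $\tilde O(s+ks')$. ∎

### Proof of Lemma 3

Every triangle contains a partner, so it consists of one active node and two adjacent partners. In a group of size $g$, a partner $u$ has $T_u=gq$ and $W_u\ge q^2$. Its neighbors are partners and active nodes. So its coefficient depends only on the active degrees, and the $2q$ partners contribute at most $4g$ in total. This proves (i).

An active node has $T_v=q^2$ and $W_v=2q(q+g-1)+\ell_v$. If $\ell_v\le M$, then $W_v\le5q^2$. Since $M\ge q^2/4$, the decrease in (ii) is at least $2/5-2/5.25>1/60$. ∎

### Proof of Theorem 4

Group the buckets by the dyadic scales of $S_j$ and $\varepsilon_j$. There are $O_\beta(\log^2n)$ classes. So some class, with largest accuracy parameter $\varepsilon$, satisfies
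$$n\varepsilon^{-2}\sqrt{\kappa/a}=\Omega_\beta(Q/\log n).$$
Apply Section 4.2 to this class with $\chi=\lceil\sqrt N\rceil$, so that $r=\Theta(n/\sqrt{\kappa a})$.

*Encoding bits.* Give each active node $v$ a twin $v'$, and each port $o$ a boosted copy $\bar o$. Let $y_{v,i}$ be a bit, and let $o$ be the $i$-th port of $v$. If $y_{v,i}=0$, add the edges $vo$ and $v'\bar o$. If $y_{v,i}=1$, add $v\bar o$ and $v'o$.

The graph is admissible, and no degree depends on $y$. Tie each position in an adjacency list, and in the edge list, either to a fixed edge or to one pair $(v,i)$. Then every query, including a uniform edge sample, is answered by reading at most one bit. The load of $v$ is a fixed number at most $M$, plus $M\sum_iy_{v,i}$.

*The distribution.* Let $\gamma=\min\{\frac12,\ C\max\{\varepsilon,a^{-1/2}\}\}$ for a large constant $C$. The hypothesis $\varepsilon_j^2S_j\ge\beta$ gives $\gamma=O_\beta(\varepsilon)$.

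Draw an independent uniform sign $\sigma_j$ for each used bucket. Each $v\in A_j$ independently gets a uniform position $i_v\in[r]$ and a bit $b_v$ with $\Pr[b_v=1]=\frac12+\sigma_j\gamma$. Set $y_{v,i_v}=b_v$, and set all other bits to zero.

*A correct algorithm learns the signs.* By Lemma 3,
$$Y_j=Y_j^0-\sum_{v\in A_j}\delta_vb_v$$
for fixed numbers $Y_j^0$ and $\delta_v\in[1/60,1]$. The two means of $Y_j$ given $\sigma_j$ lie at distance at least $\gamma a/60$ from their midpoint.

With probability at least $15/16$, $Y_j$ is within $\gamma a/120$ of its conditional mean. Indeed, if $\gamma=\frac12$ there is no deviation. Otherwise $\gamma a\ge C\sqrt a$, the variance is at most $a/4$, and Chebyshev's inequality applies.

The permitted error $C_1\varepsilon a$ is below $\gamma a/120$ when $C$ is large and $\varepsilon_0$ is small. So the output determines each $\sigma_j$ with probability at least $2/3-1/16>0.6$. The signs are independent, so by Fano's inequality the output carries $\Omega(\kappa)$ bits of information about $\sigma$.

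*Few queries give little information.* Suppose the algorithm reads $t$ bits in expectation. Call a read of $y_{v,i_v}$ a *hit*, and tell the algorithm whenever one occurs. We may assume that it never repeats a read, and never reads a row $y_{v,\cdot}$ after hitting it.

Each of the first $\lceil r/2\rceil$ reads in a row is a hit with conditional probability at most $2/r$. In expectation, at most $2t/r$ rows receive more reads than that. So the expected number of hits is at most $4t/r$.

Given the past, whether a read is a hit is independent of $\sigma$. A hit reveals one sign through a binary symmetric channel with crossover probability $\frac12-\gamma$, whose capacity is at most $4\gamma^2$ bits. By the chain rule, the transcript carries at most $16\gamma^2t/r$ bits about $\sigma$. Therefore
$$t=\Omega(\kappa r/\gamma^2)=\Omega_\beta\big(n\varepsilon^{-2}\sqrt{\kappa/a}\big).\qquad∎$$

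### Proof of Theorem 5

Here $S_j=|V_j|$. Choose a size class with $n\sqrt{\kappa/a}=\Omega(\Lambda/\sqrt{\log n})$, and apply Section 4.2. For small $\varepsilon_0$, the algorithm determines each used $Y_j$ within $a/240$.

Each reduction below builds an admissible graph. Let $Y_j^0$ be the value of $Y_j$ without the boosting edges. If no node of $A_j$ has a boosted neighbor, then $Y_j=Y_j^0$. If every node of $A_j$ has one, then $Y_j\le Y_j^0-a/60$ by Lemma 3. A player who knows $Y_j^0$ within $a/240$ can tell these cases apart.

**(a), the bound $\Omega(n)$.** Use $M$ ports, without colors. Alice has $x\in\{0,1\}^M$ and boosts port $i$ whenever $x_i=1$. Bob has an index $i$. He adds the core and joins all active nodes to port $i$. Every load is then $N-1+Mx_i$. Bob knows $Y_j^0$, so he learns $x_i$. This solves Index on $M$ bits.

**(a), the bound involving $\Lambda$.** Take $\chi=\lceil\sqrt N\rceil$. Alice has $x\in\{0,1\}^{\kappa\times r}$. She adds the core, and joins each $v\in A_j$ to its $i$-th port whenever $x_{j,i}=1$. She sends the memory state and the rounded values $Y_j^0$, which take $O(\kappa)$ further bits.

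Bob has an index $(j,i)$. He boosts the ports $(i,c)$ for all colors $c$, and learns $x_{j,i}$. Since $r=\Omega(\sqrt n)$, the extra bits are negligible. The memory is therefore $\Omega(\kappa r)=\Omega(n\sqrt{\kappa/a})$.

**(b)** Split each $A_j$ into as few color classes of size at most $\lceil\sqrt N\rceil$ as possible. Each color then belongs to one bucket, and $\chi=\kappa+\lceil\sqrt N\rceil\le M$ colors suffice.

Alice and Bob have $x,y\in\{0,1\}^{\kappa\times r}$. Whenever $x_{j,i}=1$, Alice boosts the ports $(i,c)$ for all colors $c$ of bucket $j$. Bob adds the core, and joins each $v\in A_j$ to its $i$-th port whenever $y_{j,i}=1$.

Bob knows every $Y_j^0$, so he learns whether $x$ and $y$ intersect. The players exchange at most $2P-1$ memory states. The bound follows from Disjointness on $\kappa r=\Theta(\min\{n,\,n\sqrt{\kappa/a}\})$ bits. ∎

### Proof of Theorem 6

*The bound $\Omega(R)$.* Assume $R$ is an integer, and let $t=\lceil m/R\rceil$. Alice has $R$ bits. Each bit has $t$ private pairs of nodes, which she joins if the bit is 1. For each pair belonging to his index, Bob adds $R$ new nodes adjacent to both of its ends.

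The graph has $3Rt$ nodes, at most $3Rt$ edges, and range at most $R$. The average clustering coefficient is 0 if the indexed bit is 0, and at least $1/3$ otherwise. This solves Index on $R$ bits.

*The bound $\Omega(\sqrt m)$.* Take a Boolean Hidden Matching instance with $x\in\{0,1\}^s$ and $s=\Theta(m)$. For each $i\in[s]$ and $b\in\{0,1\}$, create a pair of nodes $B_{i,b}$, an apex $c_{i,b}$, and a spare node. If $x_i=b$, Alice joins the pair. Otherwise she joins the apex to the spare node.

For each matching edge $(i,i')$ with label $w$, and each $b$, Bob joins $c_{i',b\oplus w}$ to both nodes of $B_{i,b}$.

Each matching edge produces exactly one triangle. Its three clustering coefficients sum to $3$ if $x_i\oplus x_{i'}=w$, and to $7/3$ otherwise. There are $8s$ nodes and $s/2$ matching edges, so the two possible averages differ by $1/24$. All degrees are at most three, so the range is $O(1)$. ∎

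## Appendix B. Auxiliary results

**Sketches.** The following sketches are linear in the indicator vector of a set $A$, drawn from a universe of size polynomial in $n$. They therefore support deletions and the subtraction of known elements. Failure probabilities can be made $n^{-c}$ for any constant $c$.

- A *recovery sketch* of capacity $s$ uses $O(s\log n)$ bits. It returns $|A|$, and returns $A$ if $|A|\le s$. It stores a counter and the first $s$ power sums of $A$ modulo a prime larger than the universe.
- A *sampler* [14] uses $\tilde O(1)$ bits. It returns an element of a nonempty $A$, with a distribution within total variation distance $n^{-c}$ of uniform.
- A *$K$-prefix sketch*, for a stored uniform order $\pi$ of $V$ independent of $A\subseteq V$, uses $\tilde O(K)$ bits. It returns the first $\min\{K,|A|\}$ elements of $A$.

To build a prefix sketch, keep a recovery sketch of capacity $C(K+\log n)$ for the restriction of $A$ to each prefix of $\pi$ of length $1,2,4,\dots,n$. Decode the shortest of these prefixes that contains at least $K$ elements of $A$, or all of $V$ if there is none. Decoding fails only if some prefix exceeds the capacity while the preceding one holds fewer than $K$ elements. The hypergeometric tail bound makes this probability at most $n^{-c}$ for large $C$.

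**Communication bounds.** These hold for randomized protocols with error at most $1/3$.

- *Index* [16]. Alice has $x\in\{0,1\}^s$, and Bob has $i$ and must output $x_i$. One-way communication is $\Omega(s)$.
- *Disjointness* [18]. Deciding whether two subsets of $[s]$ intersect requires $\Omega(s)$ communication, with any number of rounds.
- *Boolean Hidden Matching* [10, 22]. Let $4\mid s$. Alice has $x\in\{0,1\}^s$. Bob has a perfect matching of $[s]$, with a bit $w$ on each edge $(i,i')$. Either $x_i\oplus x_{i'}=w$ holds on every edge, or it holds on none. Deciding which requires $\Omega(\sqrt s)$ one-way communication.
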